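\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ML}{\mathsf{ML}}
\newcommand{\muML}{\mu\mathsf{ML}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Cl}{\mathrm{FL}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nx}{\mathsf{X}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\spare}{\mathsf{spare}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
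\newcommand{\PSpace}{\textsc{PSpace}}

\title{Modal Separability with Safety Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung and Ko{\l}odziejski proved that it is \ExpTime-complete to decide whether two $\mu$-calculus formulae have a modal separator. We allow the separator to be a Boolean combination of modal formulae and $n$ \emph{safety tests}, that is, sentences using only greatest fixpoints. Their problem is the case $n=0$. Over arbitrary models and with $n$ in unary, the problem remains \ExpTime-complete and separators remain computable in doubly exponential time. With $n$ in binary it is 2\ExpTime-complete. Our main result is that it is \emph{undecidable} when $n$ is not prescribed, already for alternation-free formulae with one modality. The proof also shows that separability of regular languages of infinite trees by Boolean combinations of open sets is undecidable, although membership in that class is known to be decidable. Over words, the problem is \PSpace-complete both for $n$ in unary and for $n$ not prescribed.
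\end{abstract}

\section{Introduction}

A formula $\psi$ \emph{separates} $\varphi$ from $\varphi'$ if it is true in all models of $\varphi$ and false in all models of $\varphi'$. The \emph{$\Lmc$-separability problem} asks whether such a $\psi$ can be found in a logic $\Lmc$. Its special case $\varphi'=\neg\varphi$ is $\Lmc$-definability. Jung and Ko{\l}odziejski~\cite{JK24} solved the problem for inputs from the modal $\mu$-calculus $\muML$ and separators from modal logic $\ML$. They showed that it is \ExpTime-complete, that separators can be computed in doubly exponential time, and that over words the problem is \PSpace-complete.

A modal separator exists only if the conflict between the inputs shows up at bounded depth. Many conflicts with a simple explanation do not.

\begin{example}
Consider the following properties.
\begin{itemize}
\item[$P$:] ``On some path, $p$ holds infinitely often and $q$ never holds.''
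\item[$P'$:] ``On every infinite path, $q$ holds infinitely often.''
\end{itemize}
The words $p^\omega$ and $p^jq^\omega$ show that no modal formula separates $P$ from $P'$. The formula $\nu x.(\neg q\wedge\Diamond x)$ does: it asks for an infinite path avoiding $q$.
\end{example}

Call a sentence without least fixpoints a \emph{safety test}. It may contain any number of greatest fixpoints. Let $\ML[n]$ consist of the Boolean combinations of modal formulae and at most $n$ safety tests, and let $\ML[*]=\bigcup_n\ML[n]$. Thus $\ML[0]=\ML$, and $\ML[*]$ is the Boolean closure of the first level of the alternation hierarchy. We determine the complexity of separability along this whole scale.

\begin{center}
\begin{tabular}{lll}
number $n$ of tests & arbitrary models & words\\\hline
$n=0$, from \cite{JK24} & \ExpTime-complete & \PSpace-complete\\
fixed, or given in unary & \ExpTime-complete & \PSpace-complete\\
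given in binary & 2\ExpTime-complete & (not treated)\\
not prescribed & undecidable & \PSpace-complete
\end{tabular}
\end{center}

The second line extends the complexity results of~\cite{JK24} to every $n$. Over arbitrary models, their doubly exponential bound for computing separators extends too. The next two lines show how far this can be pushed. In particular, no computable function of the inputs bounds the number of tests that a separator may need. Undecidability persists over models of outdegree at most $d$ for every $d\geq2$, and it persists if tests may occur under modalities.

Both new lower bounds come from a game in which one player moves a row of $N$ tokens and can single out at most one token per step. We build formulae that are separable with $N-1$ tests exactly if she loses. She can never be forced to move exactly one token, so there is no direct way to count. However, branching lets her opponent enforce exact \emph{halving}, because she cuts a pile and he chooses a part. We simulate a counter machine on the logarithms of the pile sizes.

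Two proofs are deferred to the appendix.

\paragraph{Related Work.}
Otto~\cite{Otto99} decided modal definability. The sequel~\cite{JK25} to~\cite{JK24} treats bounded outdegree and graded modalities, still with fixpoint-free separators. Definability by a single safety test was decided by K\"usters and Wilke~\cite{KW02}; see also~\cite{LQ15}.

The closest work on $\ML[*]$ is topological. Boja\'nczyk and Place~\cite{BP12} decide whether a regular language of infinite trees is a Boolean combination of open sets. The journal version with Cavallari and Skrzypczak~\cite{BCPS19} also decides each finite level of the difference hierarchy (Corollary~3.14 there). Our chains correspond to the finite alternation game of these papers and go back to Hausdorff's analysis of that hierarchy~\cite[Section~22]{Kec95}. So the topological part of our characterization is classical, and decidability for fixed $n$ is to be expected. Our contributions are the exact complexities and the undecidability theorem.

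For infinite trees, separability by deterministic and by game languages is decidable~\cite{CS21}. Separability is undecidable in some other settings, involving visibly pushdown languages~\cite{Kop16}, tree-walking automata~\cite{Boj17}, or counting quantifiers~\cite{KTWZ25}.

Our token games are inspired by population control and sequential flows~\cite{BDGGG19,CFO21}. The idea of comparing two exponentially decaying quantities in a race comes from probabilistic automata~\cite{Fre81,GO10}, and letting an opponent challenge zero tests is a standard device. The upper bounds use type elimination in the style of Pratt~\cite{Pra79}.

\section{Preliminaries}

\paragraph{Syntax.}
Formulae of $\muML$ are built from $\top$, $\bot$, literals and variables using $\vee$, $\wedge$, modalities $\Diamond_a,\Box_a$ for actions $a$, and binders $\mu x,\nu x$. Negation of sentences is defined by duality. Formulae of $\ML$ have no binders or variables. A sentence is \emph{unmixed} if no $\mu$ lies in the scope of a $\nu$ and no $\nu$ in the scope of a $\mu$. Such sentences are built from safety tests and their negations by Boolean connectives and modalities, so they include $\ML[*]$.

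The size $|\varphi|$ is the size of the syntax tree. Consider a system of $r$ equations $x_i=\theta_i$ with right-hand sides of size at most $s$. By the usual unfolding, each component of its least (greatest) solution is defined by a sentence of size at most $(s+1)^r$ whose new binders are all $\mu$ (all $\nu$).

\paragraph{Semantics.}
Models are pointed Kripke structures. The \emph{color} of a point is the set of propositions true in it. \emph{Words} are finite or infinite trees with one action and outdegree at most one. Separation \emph{over a class} refers only to models in the class.

We write $\varphi,\varphi'$ for the input sentences and put $k=|\varphi|+|\varphi'|$. The signature is not fixed in advance. Symbols foreign to the inputs can be removed from a separator by interpreting them as empty, so we work in the signature of the inputs.

Let $\TT$ be the set of finitely branching trees, up to isomorphism, in which every edge carries one action. By the finite model property~\cite{Koz88} and unravelling, separation over all models, over finite models, and over $\TT$ coincide. We identify a sentence with the subset of $\TT$ it defines, and apply connectives and modalities to subsets of $\TT$.

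\paragraph{Topology.}
The \emph{closure} $\overline Y$ of $Y\subseteq\TT$ consists of the trees that, for every $j$, are $j$-bisimilar to a member of $Y$. This defines a topology in which modal formulae are clopen.

\begin{lemma}\label{lem:closed}
If $Y$ is closed, then so are $\Diamond_aY$ and $\Box_aY$. Every safety test is closed.
\end{lemma}
\begin{proof}
In a tree from $\overline{\Box_aY}$, the subtree at each $a$-child of the root lies in $\overline Y$. In a tree from $\overline{\Diamond_aY}$, for every $j$ one such subtree is $j$-bisimilar to a member of $Y$. By finite branching, one subtree works for all $j$.

For the second claim, use induction on $\mu$-free formulae, interpreting free variables by closed sets. Only greatest fixpoints remain to be considered. Let $G$ be the greatest fixpoint of a monotone map $f$ preserving closedness. From $G=f(G)\subseteq f(\overline G)$ we get $\overline G\subseteq f(\overline G)$, and hence $\overline G\subseteq G$.
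\end{proof}

For one action, let $\BB$ be the space of colorings of the full binary tree $\{0,1\}^*$, with the product topology. The natural map $\BB\to\TT$ is continuous. So in $\BB$, too, modal formulae are clopen and safety tests are closed. Passing to the left or right subtree is continuous. Therefore every unmixed sentence defines a Boolean combination of closed subsets of $\BB$.

\paragraph{Types.}
Let $\Cl$ be the Fischer--Ladner closure of $\varphi,\neg\varphi,\varphi',\neg\varphi'$. It has $O(k)$ members and is closed under negation. The \emph{type} $\tp(\M)$ of a tree is the set of members of $\Cl$ that it satisfies. Only sets of this form are called types, and we identify a type with the set of trees having it.

\begin{fact}\label{fact:type}
A tree that satisfies all literals and all formulae $\Diamond_a\psi$, $\Box_a\psi$ in a type $\tau$ has type $\tau$.
\end{fact}

Indeed, the tree agrees with any tree of type $\tau$ on all members of $\Cl$ of these shapes. Stop the evaluation game when such a formula is first reached, and decide the winner by its truth value. The resulting game is the same for both trees.

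\begin{fact}[\cite{EJ99,Var98,Var88}]\label{fact:sat}
Let $\theta$ have a Fischer--Ladner closure of size $s$, and let $H$ be a set of colors over its propositions. Whether $\theta$ has a model using only colors from $H$ is decidable in time $2^{\poly(s)}$. Over words it is decidable in space $\poly(s)$, given an oracle for $H$.
\end{fact}

The cited procedures test an automaton for emptiness, on the fly in the case of words. To account for $H$, discard the transitions that read other colors. This is correct because unravelling and pruning a model create no new colors.

\section{Foundations of Separability}\label{sec:found}

A failure of a safety test is visible at finite depth, and further changes deep in the tree cannot repair it. We therefore count how often such changes can move a tree between $\varphi$ and $\varphi'$.

\begin{definition}
The \emph{chain} of a sequence of subsets of $\TT$ is given by $\ch()=\TT$ and
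\[
\ch(Y_1,\dots,Y_m)=Y_1\cap\overline{\ch(Y_2,\dots,Y_m)}.
\]
Let $A_m$ and $A'_m$ be the closures of $\ch(\varphi,\varphi',\varphi,\dots)$ and $\ch(\varphi',\varphi,\varphi',\dots)$, each with $m$ arguments.
\end{definition}

Thus $A_0=A_0'=\TT$, $A_{m+1}=\overline{\varphi\cap A'_m}$ and $A'_{m+1}=\overline{\varphi'\cap A_m}$. The operation $\ch$ is monotone and distributes over finite unions in each argument. Its value is contained in each $\overline{Y_i}$.

\begin{proposition}\label{prop:char}
For every $n\geq 0$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\varphi$ and $\varphi'$ have a separator in $\ML[n]$;
\item they are separated by a Boolean combination of clopen sets and $n$ closed sets;
\item $A_{n+1}\cap A'_{n+1}=\emptyset$.
\end{enumerate}
\end{proposition}

The proof uses two lemmas. The first holds in every topological space.

\begin{lemma}\label{lem:count}
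Let $S$ be a Boolean combination of clopen sets and of closed sets $G_1,\dots,G_n$. Let $Z_0,\dots,Z_m$ lie alternately inside and outside $S$, starting on either side. If $Z_0\neq\emptyset$ and $Z_j\subseteq\overline{Z_{j+1}}$ for all $j<m$, then $m\leq n$.
\end{lemma}
\begin{proof}
Pick $z_0\in Z_0$. Given $z_j\in Z_j$, consider the points that agree with $z_j$ on the clopen sets and avoid every $G_i$ that $z_j$ avoids. They form an open neighborhood of $z_j$, which contains some $z_{j+1}\in Z_{j+1}$. Exactly one of $z_j,z_{j+1}$ is in $S$, so $z_{j+1}$ belongs to strictly fewer sets $G_i$. This can happen at most $n$ times.
\end{proof}

The second is proved in Section~\ref{sec:construction}.

\begin{lemma}\label{lem:effective}
Let $m\geq1$. Whether $A_m\cap A'_m=\emptyset$ is decidable in time $2^{\poly(k,m)}$. In time $2^{2^{O(km)}}$ one can compute safety tests defining $A_m$ and $A'_m$ and, if these sets are disjoint, a modal formula separating them.
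\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
Lemma~\ref{lem:closed} gives (i)$\Rightarrow$(ii).

For (ii)$\Rightarrow$(iii), let $S$ be the separator and suppose $\M\in A_{n+1}\cap A'_{n+1}$. By symmetry, assume $\M\in S$. The $n+2$ sets $\{\M\}$, $\varphi'\cap A_n$, $\varphi\cap A'_{n-1},\dots$ contradict Lemma~\ref{lem:count}.

For (iii)$\Rightarrow$(i), take a modal $\chi$ that contains $A_{n+1}$ and is disjoint from $A'_{n+1}$. Define
\begin{align*}
(F_{n+1},F_n,F_{n-1},\dots,F_0)&=(A'_{n+1},A_n,A'_{n-1},\dots,\TT),\\
(F'_{n+1},F'_n,F'_{n-1},\dots,F'_0)&=(A_{n+1},A'_n,A_{n-1},\dots,\TT).
\end{align*}
Both families shrink as the index grows. By Lemma~\ref{lem:effective}, each
\[
\theta_j=(\chi\wedge F_j)\vee(\neg\chi\wedge F'_j),\qquad 1\leq j\leq n,
\]
is a safety test. Let $e$ be the number of these tests that fail in a tree $\M$.

Suppose $\M\models\chi$. Then $\M\notin F_{n+1}$, so $\M\in F_{j-1}\setminus F_j$ for $j=n+1-e$. If $e$ is even, then $F_j=\overline{\varphi'\cap F_{j-1}}$ and hence $\M\not\models\varphi'$. If $e$ is odd, then likewise $\M\not\models\varphi$. When $\M\not\models\chi$, the two conclusions are exchanged. Therefore
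\begin{equation}\label{eq:sep}
\chi\leftrightarrow\text{``an even number of }\theta_1,\dots,\theta_n\text{ fail''}
\end{equation}
is a separator in $\ML[n]$.
\end{proof}

\section{A Given Number of Tests: Arbitrary Models}

\begin{theorem}\label{thm:bounded}
Over arbitrary models, $\ML[n]$-separability of $\muML$-formulae is
\begin{enumerate}[label=(\alph*)]
\item \ExpTime-complete if $n$ is fixed or given in unary;
\item 2\ExpTime-complete if $n$ is given in binary.
\end{enumerate}
If a separator exists, one can be computed in time $2^{2^{O(k(n+1))}}$.
\end{theorem}

All upper bounds follow from Proposition~\ref{prop:char} and Lemma~\ref{lem:effective}. For the last claim, note that $\theta_{j+1}\models\theta_j$, so~\eqref{eq:sep} can be written with a constant number of copies of each test.

\subsection{Construction}\label{sec:construction}

We prove Lemma~\ref{lem:effective}. For a tuple $\bar\tau=(\tau_1,\dots,\tau_m)$ of types, put $K_{\bar\tau}=\overline{\ch(\bar\tau)}$. Let $C_m$ be the set of $m$-tuples with $K_{\bar\tau}\neq\emptyset$. By distributivity, $A_m$ is the union of the $K_{\bar\tau}$ with $\bar\tau\in C_m$ and $\varphi\in\tau_1$, $\varphi'\in\tau_2$, $\varphi\in\tau_3$, and so on. The same holds for $A'_m$ with the inputs exchanged.

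Let $\Succ_a(\bar\tau)$ consist of all $\bar\sigma\in C_m$ such that $\Box_a\psi\in\tau_i$ implies $\psi\in\sigma_i$, for all $i$ and $\psi$. An \emph{$a$-demand} of $\bar\tau$ is a pair $(i,\psi)$ with $\Diamond_a\psi\in\tau_i$. A tuple $\bar\sigma$ \emph{meets} it if $\psi\in\sigma_i$. Let $\mathrm{lit}(\bar\tau)$ be the conjunction of the literals in the $\tau_i$. For $\bar\tau\in C_m$ and a family of sets $Y=(Y_{\bar\sigma})_{\bar\sigma\in C_m}$, put
\[
O_{\bar\tau}(Y)=\mathrm{lit}(\bar\tau)\wedge\bigwedge_a\Biggl(\Box_a\!\!\bigvee_{\bar\sigma\in\Succ_a(\bar\tau)}\!\!Y_{\bar\sigma}\ \wedge\bigwedge_{\substack{(i,\psi):\\ \Diamond_a\psi\in\tau_i}}\!\Diamond_a\!\!\bigvee_{\substack{\bar\sigma\in\Succ_a(\bar\tau)\\ \psi\in\sigma_i}}\!\!Y_{\bar\sigma}\Biggr).
\]

\begin{lemma}\label{lem:system}
The family $K=(K_{\bar\tau})_{\bar\tau\in C_m}$ is the greatest solution of the system $Y_{\bar\tau}=O_{\bar\tau}(Y)$.
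\end{lemma}
\begin{proof}
We start with an observation.
\begin{itemize}
\item[$(\dagger)$] Suppose that for all $\bar\sigma$, every member of $Y_{\bar\sigma}$ is $j$-bisimilar to a member of $Y'_{\bar\sigma}$. Then every member of $O_{\bar\tau}(Y)$ is $(j+1)$-bisimilar to a member of $O_{\bar\tau}(Y')$.
\end{itemize}
To see this, consider the subtree $\mathcal N$ at an $a$-child of the root. At least one $\bar\sigma\in\Succ_a(\bar\tau)$ has $\mathcal N\in Y_{\bar\sigma}$. Replace $\mathcal N$ by one subtree for each such $\bar\sigma$, namely a $j$-bisimilar member of $Y'_{\bar\sigma}$. Doing this at all children proves $(\dagger)$. Together with Lemma~\ref{lem:closed}, it gives
\begin{equation}\label{eq:commute}
\overline{O_{\bar\tau}(Y)}=O_{\bar\tau}\bigl((\overline{Y_{\bar\sigma}})_{\bar\sigma}\bigr).
\end{equation}

We show by induction on $m$ that $K$ is a solution. For $m=0$ the whole lemma is trivial. Let $\bar\tau=(\tau_1,\bar\tau')\in C_m$, so that $\bar\tau'\in C_{m-1}$. By~\eqref{eq:commute}, it suffices to prove
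\[
\tau_1\cap K_{\bar\tau'}=O_{\bar\tau}\bigl((\ch(\bar\sigma))_{\bar\sigma}\bigr).
\]
Let $\M$ belong to the left side. By induction, the subtree at each $a$-child lies in $K_{\bar\sigma'}$ for some $\bar\sigma'\in\Succ_a(\bar\tau')$. If its type is $\sigma_1$, then for any such $\bar\sigma'$ it lies in $\ch(\sigma_1,\bar\sigma')$, and $(\sigma_1,\bar\sigma')\in\Succ_a(\bar\tau)$. Demands with $i=1$ have witnesses because $\M$ has type $\tau_1$. The others have witnesses because $\M\in O_{\bar\tau'}(K)$. Conversely, a tree in the right side belongs to $O_{\bar\tau'}(K)=K_{\bar\tau'}$, and it has type $\tau_1$ by Fact~\ref{fact:type}.

Now let $Y$ be any solution and $m\geq1$. Every member of $Y_{\bar\tau}$ is $0$-bisimilar to a member of $K_{\bar\tau}$, since $K_{\bar\tau}\neq\emptyset$ and $\mathrm{lit}(\bar\tau)$ fixes the root color. By $(\dagger)$ and induction, the same holds for $j$-bisimilarity for all $j$. As $K_{\bar\tau}$ is closed, $Y_{\bar\tau}\subseteq K_{\bar\tau}$.
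\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:effective}]
\emph{Computing $C_m$.} Suppose $C_{m-1}$ is known, and let $\bar\tau\in C_{m-1}$. Introduce propositions $p_{i,\psi}$ for $1\leq i<m$ and $\psi\in\Cl$, so that every point spells a tuple of subsets of $\Cl$. Let $\lab_{\bar\tau}$ say that the root spells $\bar\tau$ and that all reachable points satisfy
\[
p_{i,\lambda}\to\lambda,\qquad p_{i,\Diamond_a\psi}\to\Diamond_ap_{i,\psi},\qquad p_{i,\Box_a\psi}\to\Box_ap_{i,\psi},
\]
where $\lambda$ ranges over literals. Let $H$ consist of the colors that spell a member of $C_{m-1}$.

After forgetting the new propositions, the finitely branching $H$-colored tree models of $\lab_{\bar\tau}$ are, up to bisimilarity, exactly the members of $K_{\bar\tau}$. In one direction, grouping the subtrees of such a model by the tuple spelled at their root gives a post-fixpoint of $O$, so Lemma~\ref{lem:system} applies. In the other, let $\M\in K_{\bar\tau}$. Take all pairs $(v,\bar\sigma)$ such that the subtree at $v$ is in $K_{\bar\sigma}$, with the color of $v$ and spelling $\bar\sigma$. Draw an $a$-edge to $(v',\bar\sigma')$ if $v'$ is an $a$-child of $v$ and $\bar\sigma'\in\Succ_a(\bar\sigma)$. Unravel this graph from the pair of the root and $\bar\tau$. Since $K=O(K)$, the result satisfies $\lab_{\bar\tau}$ and its projection to $\M$ is a bisimulation.

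Consequently, for a set $\sigma\subseteq\Cl$ containing one formula from each complementary pair, $(\sigma,\bar\tau)\in C_m$ iff $\bigwedge\sigma\wedge\lab_{\bar\tau}$ has an $H$-colored model. There are $2^{O(km)}$ candidates. By Fact~\ref{fact:sat}, we obtain $C_1,\dots,C_m$ in time $2^{\poly(k,m)}$.

\emph{Safety tests.} The system of Lemma~\ref{lem:system} has $2^{O(km)}$ equations of size $2^{O(km)}$. Unfolding it and taking disjunctions defines $A_m$ and $A'_m$ within the stated bound.

\emph{Disjointness.} Define modal formulae $\gamma^0_{\bar\tau}=\top$ and $\gamma^{j+1}_{\bar\tau}=O_{\bar\tau}(\gamma^j)$. They become stronger as $j$ grows, and $K_{\bar\tau}\subseteq\gamma^j_{\bar\tau}$. Let $E_j$ be the set of pairs $(\bar\tau,\bar\tau')\in C_m^2$ for which $\gamma^j_{\bar\tau}\wedge\gamma^j_{\bar\tau'}$ is satisfiable. Then $(\bar\tau,\bar\tau')\in E_{j+1}$ iff
\begin{itemize}
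\item $\bar\tau$ and $\bar\tau'$ have the same literals, and
\item every $a$-demand of either tuple is met by the corresponding component of a pair in $E_j\cap(\Succ_a(\bar\tau)\times\Succ_a(\bar\tau'))$.
\end{itemize}
For necessity, inspect a child witnessing the demand. For sufficiency, attach one child per demand to a new root.

So the decreasing sequence $E_j$ is constant from $\ell=|C_m|^2$ on, and $E_\ell$ is computable from $C_m$ in time $2^{O(km)}$. Make $E_\ell$ into a model, with colors given by the literals and $a$-edges given by $\Succ_a$ in both components. Its unravellings, grouped by either component of the root, form a post-fixpoint of $O$. Hence $(\bar\tau,\bar\tau')\in E_\ell$ iff $K_{\bar\tau}\cap K_{\bar\tau'}\neq\emptyset$. This decides whether $A_m\cap A'_m=\emptyset$. If so, the disjunction of the $\gamma^\ell_{\bar\tau}$ over the tuples making up $A_m$ separates $A_m$ from $A'_m$. Its size is $(2^{O(km)})^{\ell+1}=2^{2^{O(km)}}$.
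\end{proof}

\subsection{Lower bounds}\label{sec:lower}

The formulae $\varphi$ and $\top$ are separable iff $\varphi$ is unsatisfiable. This gives hardness in Theorem~\ref{thm:bounded}(a) by~\cite{FL79}. Part~(b) and the next section use the following games.

\begin{definition}
A \emph{token game} has a finite set $P$ of places, including $\start$ and $\goal$, a finite set of states with an initial state $c_I$, and a finite set of \emph{rules}
\[
\rho=(c,R_<,R_=,R_>,c_0,c_1),
\]
where $c,c_0,c_1$ are states and $R_<,R_=,R_>\subseteq P\times P$.

With $N\geq 1$ tokens, positions are pairs $(c,w)$ with $w\in P^N$, and play begins at $(c_I,\start^N)$. At $(c,w)$, Eve chooses a rule with first component $c$, tags $t_1,\dots,t_N\in\{<,=,>\}$, and a word $w'\in P^N$ with $(w_j,w'_j)\in R_{t_j}$ for all $j$. The tags must consist of a block of $<$, at most one $=$, and a block of $>$, in this order; blocks may be empty. Adam then chooses $b\in\{0,1\}$, and play continues at $(c_b,w')$.

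Eve wins once all tokens are in $\goal$. She loses if she gets stuck earlier or the play is infinite.
\end{definition}

\begin{lemma}\label{lem:reduction}
From a token game one can compute alternation-free sentences $\varphi_+,\varphi_-$ with one action such that, for every $N\geq1$:
\begin{enumerate}[label=(\alph*)]
\item if Eve has no winning strategy with $N$ tokens, then $\varphi_+,\varphi_-$ have a separator in $\ML[N-1]$ over all models;
\item if she has one, then no Boolean combination of clopen sets and $N-1$ closed sets separates them in $\BB$.
\end{enumerate}
\end{lemma}
\begin{proof}
A tree will describe a strategy of Eve, and each formula will follow a single token through it.

Use a proposition $\mathsf{right}$, and put $\delta_0=\neg\mathsf{right}$, $\delta_1=\mathsf{right}$ and
\[
\nx_b\theta=\Diamond\delta_b\wedge\Box(\neg\delta_b\vee\theta).
\]
Represent the rules and one further label $\fin$ by mutually exclusive, satisfiable propositional formulae over new propositions. Finally, take two more propositions $m_+,m_-$, called \emph{marks}. The \emph{content} of a tree is the set of signs $s$ for which $m_s$ occurs in it, that is, for which $\mu y.(m_s\vee\Diamond y)$ holds. Put
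\[
S(s,<)=\emptyset,\qquad S(s,=)=\{s\},\qquad S(s,>)=\{+,-\},
\]
and let the sentence $g^s_t$ say that the content is $S(s,t)$.

For each sign $s$, consider a system with a variable $x_{c,p}$ for each state $c$ and place $p$. The right-hand side for $x_{c,p}$ is the disjunction of
\begin{equation}\label{eq:token}
\rho\wedge\nx_0g^s_t\wedge\nx_1\nx_0x_{c_0,q}\wedge\nx_1\nx_1x_{c_1,q}
\end{equation}
over all rules $\rho=(c,R_<,R_=,R_>,c_0,c_1)$, tags $t$ and places $q$ with $(p,q)\in R_t$. If $p=\goal$, there is the further disjunct $\fin$. Let $(X^s_{c,p})$ be the least solution, and put $\varphi_s=X^s_{c_I,\start}$. By finite branching, $X^s_{c,p}$ is the union of its finite approximants $X^{s,r}_{c,p}$, starting from $X^{s,0}_{c,p}=\emptyset$.

(a) We prove by induction on $r$ that, for alternating signs $s_1,\dots,s_N$,
\[
\ch(X^{s_1,r}_{c,w_1},X^{s_2}_{c,w_2},\dots,X^{s_N}_{c,w_N})\neq\emptyset
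\quad\Longrightarrow\quad\text{Eve wins from }(c,w).
\]
This suffices: if she does not win from the initial position, then $A_N=\emptyset$ for the inputs $\varphi_+,\varphi_-$, and Proposition~\ref{prop:char} applies.

The operator $\nx_b$ is monotone, commutes with binary intersections and preserves closedness. Induction on $N$ therefore gives
\begin{equation}\label{eq:push}
\ch(\nx_bY_1,\dots,\nx_bY_N)\subseteq\nx_b\,\ch(Y_1,\dots,Y_N).
\end{equation}
Note also that $\nx_b\emptyset=\emptyset$.

The case $r=0$ is vacuous. For $r>0$, unfold every argument once. By distributivity, we can choose a disjunct $D_j$ of each so that $\ch(D_1,\dots,D_N)\neq\emptyset$. Root labels are clopen properties, so all $D_j$ have the same label. If it is $\fin$, then $w=\goal^N$ and Eve has won. Otherwise it is a rule $\rho$, and each $D_j$ provides a tag $t_j$ and a place $w'_j$ with $(w_j,w'_j)\in R_{t_j}$. By monotonicity and~\eqref{eq:push}, the sets
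\[
\ch(g^{s_1}_{t_1},\dots,g^{s_N}_{t_N})\quad\text{and}\quad
\ch(X^{s_1,r-1}_{c_b,w'_1},X^{s_2}_{c_b,w'_2},\dots,X^{s_N}_{c_b,w'_N})\quad(b=0,1)
\]
are nonempty.

Nonemptiness of the first set implies that, for each $j<N$, the set $g^{s_j}_{t_j}$ meets the closure of $g^{s_{j+1}}_{t_{j+1}}$. Having content included in a given set is a closed property. Thus
\begin{equation}\label{eq:mono}
S(s_1,t_1)\subseteq S(s_2,t_2)\subseteq\dots\subseteq S(s_N,t_N).
\end{equation}
For alternating signs, \eqref{eq:mono} holds exactly if the tags have the form required in the game. In particular, two adjacent tags $=$ would give the incomparable sets $\{+\}$ and $\{-\}$. So $\rho$, the tags and $w'$ form a legal move. By induction, Eve wins from both $(c_0,w')$ and $(c_1,w')$.

(b) By K\"onig's lemma, the tree of plays following a winning strategy is finite. Write it into a tree $\M\in\BB$. The root represents the initial position. A node $v$ representing a won position is labelled $\fin$. A node $v$ representing any other position is labelled with Eve's rule, and $v10,v11$ represent the two next positions. In this second case, call the subtree at $v0$ the \emph{side tree} of $v$, and write $t^v_1,\dots,t^v_N$ for Eve's tags. Let $\mathsf{right}$ hold exactly at right children, and use no marks.

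Suppose a set as in the statement separates $\varphi_+$ from $\varphi_-$. Put $s_1=-$ if it contains $\M$ and $s_1=+$ otherwise, and continue with alternating signs. Let $Z_0=\{\M\}$. For $1\leq j\leq N$, let $Z_j$ consist of the trees obtained from $\M$ by adding marks to the side trees, so that the side tree of each $v$ has content $S(s_j,t^v_j)$. The side trees are pairwise disjoint, so these requirements are independent.

Following token $j$, an induction from the $\fin$-nodes upwards shows $Z_j\subseteq\varphi_{s_j}$. Moreover $Z_j\subseteq\overline{Z_{j+1}}$ in $\BB$. Indeed, by~\eqref{eq:mono} we only have to add marks, and we can add them arbitrarily deep. Now $Z_0,\dots,Z_N$ contradict Lemma~\ref{lem:count}.
\end{proof}

For hardness in Theorem~\ref{thm:bounded}(b), the tokens serve as the tape of an alternating Turing machine. Appendix~\ref{app:binary} gives the details.

\section{Any Number of Tests: Arbitrary Models}

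\begin{theorem}\label{thm:undec}
$\ML[*]$-separability is undecidable, even for alternation-free formulae with one action. The same holds for $\Lmc$-separability whenever $\Lmc$ contains $\ML[*]$ and consists of unmixed sentences. Both claims hold over all models, over finite models, and over models of outdegree at most $d$ for each $d\geq2$.
\end{theorem}

We reduce from the halting problem for deterministic two-counter machines started with zero counters~\cite{Min67}. Each instruction increments a counter, or tests a counter and decrements it if it is positive, or halts.

\begin{lemma}\label{lem:machine}
From a two-counter machine one can compute a token game that Eve wins for every number of tokens iff the machine does not halt.
\end{lemma}

To derive the theorem, apply Lemma~\ref{lem:reduction} to this game. If the machine halts, then $\varphi_+,\varphi_-$ have a separator in $\ML[*]$, and it works over every class of models. If it does not halt, then no Boolean combination of closed sets separates them in $\BB$. So no unmixed sentence separates them over any class containing the full binary trees. Finite models are covered by the finite model property.

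\begin{proof}[Proof of Lemma~\ref{lem:machine}]
We describe the game as a finite program. Several rules from one state give Eve a choice. Rules with $c_0\neq c_1$ give Adam a binary choice, and hence any finite choice. Two kinds of rules move tokens.
\begin{itemize}
\item With $R_<=R_==R_>=R$, Eve moves every token along $R$. If $R$ has no pair starting in a place, then the rule tests that this place is empty.
\item With $R_<$ and $R_>$ the identity and $R_==\{(x,\spare)\}$, Eve \emph{sets aside} at most one token from $x$ to a place $\spare$.
\end{itemize}
Tokens not mentioned stay where they are. Let $\|x\|$ be the bit length of the number of tokens in $x$, with $\|x\|=0$ if $x$ is empty. Write $u^+=\max(u,0)$.

\emph{Halving.} To halve $x$, Eve sets aside at most one token from $x$ and distributes the rest between two auxiliary places. Adam chooses which part returns to $x$, and the other part goes to $\spare$.

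Suppose $x$ held $u$ tokens. Eve can make both parts of size $\lfloor u/2\rfloor$. However she plays, one part has at least $\lfloor u/2\rfloor$ tokens and one has at most $\lfloor u/2\rfloor$. Thus Eve can make the new bit length exactly $(\|x\|-1)^+$. Adam can make it at least this value, or at most this value, as he prefers.

\emph{Racing.} In $\mathrm{race}(x,y)$, Eve may repeat the step ``halve $x$, then halve $y$'' as often as she likes. She may stop only when $y$ is empty. Then the tokens in $x$ move to $\goal$, all other tokens outside $\goal$ return to $\start$, and the program restarts.

If initially $\|x\|>\|y\|$, then Eve can bring a token to $\goal$ by halving exactly and stopping as soon as possible. If $\|x\|\leq\|y\|$, then Adam preserves this inequality by keeping the smaller part of $x$ and the larger part of $y$. In that case no token reaches $\goal$ in the race.

\emph{The program.} There are nine \emph{piles}: a clock $T$ and, for each counter $z$, piles $I_z^\uparrow,I_z^\downarrow,D_z^\uparrow,D_z^\downarrow$. First Eve sets aside at most eight tokens from $\start$ and distributes all the others from $\start$ among the piles. Adam chooses a permutation of the piles, which is applied to their contents. The machine is then simulated from its first instruction, with the current instruction stored in the state. One step goes as follows.
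\begin{enumerate}
\item If $T$ is empty, Eve may move all tokens to $\goal$.
\item If the instruction is ``halt'', she has no other move.
\item If the instruction tests $z$, she claims that $z$ is positive or that it is zero. Adam may challenge the claim.
\begin{itemize}
\item A challenge of ``positive'' starts $\mathrm{race}(D_z^\downarrow,I_z^\uparrow)$.
\item A challenge of ``zero'' halves $D_z^\uparrow$ and then starts $\mathrm{race}(I_z^\downarrow,D_z^\uparrow)$.
\end{itemize}
Without a challenge, the simulation follows her claim.
\item The clock is halved. An increment of $z$ also halves $I_z^\uparrow$ and $I_z^\downarrow$. A decrement of $z$ also halves $D_z^\uparrow$ and $D_z^\downarrow$.
\end{enumerate}
Let $i_z$ and $d_z$ count the increments and decrements of $z$ since the program last started. As long as all claims are true, $z$ has the value $i_z-d_z$.

\emph{Suppose the machine does not halt.} Eve makes all nine piles equal, say of bit length $h$. She halves exactly and tells the truth. If there is no challenge, the clock is empty after $h$ steps and she wins. This includes the case $h=0$.

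A challenge can only come after fewer than $h$ completed steps. At that time both piles $I_z$ have bit length $h-i_z\geq1$, and both piles $D_z$ have bit length $h-d_z\geq1$. If $z$ is positive, the race starts with bit lengths $h-d_z>h-i_z$. If $z$ is zero, it starts with $h-i_z>h-d_z-1$. Either way, another token reaches $\goal$ before the restart. Tokens never leave $\goal$, so Eve wins for every $N$.

\emph{Suppose the machine halts after $r$ steps.} Let $N=9\cdot2^r+8$. We show that Adam can keep $\goal$ empty forever. Whenever the program starts, all $N$ tokens are then in $\start$. Adam assigns the largest pile to $T$, the next four to the $\uparrow$-piles, and the smallest four to the $\downarrow$-piles. Thus $\|T\|\geq r+1$. Let $h$ be the bit length of the fifth largest pile. In each halving he keeps the smaller part of a $\downarrow$-pile and the larger part of any other pile. Between steps of the simulation, this ensures
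\[
\|I_z^\downarrow\|\leq(h-i_z)^+\leq\|I_z^\uparrow\|,\qquad
\|D_z^\downarrow\|\leq(h-d_z)^+\leq\|D_z^\uparrow\|.
\]
He challenges the first false claim. Until then at most $r$ steps are completed, so the clock is never empty. If Eve never lies, she gets stuck at ``halt''. If she falsely claims ``positive'', then $i_z=d_z$, and so $\|D_z^\downarrow\|\leq\|I_z^\uparrow\|$. If she falsely claims ``zero'', then $i_z\geq d_z+1$, and after the extra halving
\[
\|I_z^\downarrow\|\leq(h-d_z-1)^+\leq\|D_z^\uparrow\|.
\]
In both cases the race either lasts forever or restarts the program with $\goal$ still empty. So Eve loses.
\end{proof}

\begin{corollary}
\begin{enumerate}[label=(\alph*)]
\item There is no computable $f$ such that all $\ML[*]$-separable $\varphi,\varphi'$ have a separator in $\ML[f(|\varphi|+|\varphi'|)]$.
\item It is undecidable whether two regular languages of infinite binary trees are separated by a finite Boolean combination of open sets.
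\end{enumerate}
\end{corollary}
\begin{proof}
Part~(a) follows from Theorems~\ref{thm:bounded} and~\ref{thm:undec}. For~(b), the subsets of $\BB$ defined by $\varphi_+$ and $\varphi_-$ are effectively regular. We showed that they have such a separator iff the machine halts.
\end{proof}

By~\cite{BP12,BCPS19}, the problem in~(b) is decidable when the two languages are complements of each other.

\section{Safety Tests: Word Case}

Adam's choices need branching, and so do the side trees. Without branching the problem becomes decidable, so the condition $d\geq2$ in Theorem~\ref{thm:undec} is sharp.

\begin{theorem}\label{thm:words}
Over words, $\ML[n]$-separability with $n$ fixed or given in unary is \PSpace-complete, and so is $\ML[*]$-separability.
\end{theorem}

Hardness again comes from satisfiability~\cite{SC85}. For given $n$, the construction of Section~\ref{sec:construction} adapts to words, and the sets $C_m$ need not be stored. For $\ML[*]$, we show that mutually exclusive inputs are inseparable exactly if a certain strongly connected set of pairs of types exists. Both arguments are in Appendix~\ref{app:words}.

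\section{Conclusion and Open Problems}

Modal separability is the bottom of a hierarchy of separability problems. Over arbitrary models, every fixed level is \ExpTime-complete and has separators computable in doubly exponential time, while the union of the levels is undecidable.

Several questions remain. The doubly exponential size bound is optimal for $n=0$ with two actions~\cite{JK24}, but we have not proved a matching bound for $n\geq1$. Over words, we have studied neither the optimal size of separators nor the case of binary $n$. Finally, the decidability result of~\cite{BP12} concerns binary trees, and we do not know whether $\ML[*]$-definability is decidable over models of unbounded outdegree.

\begin{thebibliography}{99}
\bibitem{BDGGG19} N.~Bertrand, M.~Dewaskar, B.~Genest, H.~Gimbert, A.~A.~Godbole. Controlling a population. \emph{Log. Methods Comput. Sci.}, 2019.
\bibitem{Boj17} M.~Boja\'nczyk. It is undecidable if two regular tree languages can be separated by a deterministic tree-walking automaton. \emph{Fundam. Inform.}, 2017.
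\bibitem{BCPS19} M.~Boja\'nczyk, F.~Cavallari, T.~Place, M.~Skrzypczak. Regular tree languages in low levels of the Wadge hierarchy. \emph{Log. Methods Comput. Sci.}, 2019. arXiv:1806.02041.
\bibitem{BP12} M.~Boja\'nczyk, T.~Place. Regular languages of infinite trees that are Boolean combinations of open sets. \emph{ICALP}, 2012.
\bibitem{CKS81} A.~K.~Chandra, D.~Kozen, L.~J.~Stockmeyer. Alternation. \emph{J. ACM}, 1981.
\bibitem{CS21} L.~Clemente, M.~Skrzypczak. Deterministic and game separability for regular languages of infinite trees. \emph{ICALP}, 2021.
\bibitem{CFO21} T.~Colcombet, N.~Fijalkow, P.~Ohlmann. Controlling a random population. \emph{Log. Methods Comput. Sci.}, 2021.
\bibitem{EJ99} E.~A.~Emerson, C.~S.~Jutla. The complexity of tree automata and logics of programs. \emph{SIAM J. Comput.}, 1999.
\bibitem{FL79} M.~J.~Fischer, R.~E.~Ladner. Propositional dynamic logic of regular programs. \emph{J. Comput. Syst. Sci.}, 1979.
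\bibitem{Fre81} R.~Freivalds. Probabilistic two-way machines. \emph{MFCS}, 1981.
\bibitem{GO10} H.~Gimbert, Y.~Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. \emph{ICALP}, 2010.
\bibitem{JK24} J.~C.~Jung, J.~Ko{\l}odziejski. Modal separability of fixpoint formulae. \emph{DL}, 2024. arXiv:2406.01497.
\bibitem{JK25} J.~C.~Jung, J.~Ko{\l}odziejski. The complexity of defining and separating fixpoint formulae in modal logic. arXiv:2509.24583, 2025.
\bibitem{Kec95} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Kop16} E.~Kopczy\'nski. Invisible pushdown languages. \emph{LICS}, 2016.
\bibitem{Koz88} D.~Kozen. A finite model theorem for the propositional $\mu$-calculus. \emph{Studia Logica}, 1988.
\bibitem{KTWZ25} L.~Kuijer, T.~Tan, F.~Wolter, M.~Zakharyaschev. Separation and definability in fragments of two-variable first-order logic with counting. arXiv:2504.20491, 2025.
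\bibitem{KW02} R.~K\"usters, T.~Wilke. Deciding the first level of the $\mu$-calculus alternation hierarchy. \emph{FSTTCS}, 2002.
\bibitem{LQ15} K.~Lehtinen, S.~Quickert. Deciding the first levels of the modal $\mu$ alternation hierarchy by formula construction. \emph{CSL}, 2015.
\bibitem{McN66} R.~McNaughton. Testing and generating infinite sequences by a finite automaton. \emph{Inform. Control}, 1966.
\bibitem{Min67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Otto99} M.~Otto. Eliminating recursion in the $\mu$-calculus. \emph{STACS}, 1999.
\bibitem{Pra79} V.~R.~Pratt. Models of program logics. \emph{FOCS}, 1979.
\bibitem{SC85} A.~P.~Sistla, E.~M.~Clarke. The complexity of propositional linear temporal logics. \emph{J. ACM}, 1985.
\bibitem{Var88} M.~Y.~Vardi. A temporal fixpoint calculus. \emph{POPL}, 1988.
\bibitem{Var98} M.~Y.~Vardi. Reasoning about the past with two-way automata. \emph{ICALP}, 1998.
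\end{thebibliography}

\appendix

\section{Hardness for a Number of Tests Given in Binary}\label{app:binary}

We prove the lower bound in Theorem~\ref{thm:bounded}(b). Fix an alternating Turing machine with binary branching that recognizes a 2\ExpTime-complete language in exponential space~\cite{CKS81}. Given an input, choose $r$ polynomial in its length so that $N=2^r-1$ cells suffice. Configurations are words of length $N$. Extend their alphabet by two letters $\circ,\bullet$ to an alphabet $\Delta$.

For $b\in\{0,1\}$, let $\mathrm{Step}_b$ relate an existential configuration to each of its successors, a universal configuration to its $b$-th successor, and an accepting configuration to $\bullet^N$. Rejecting configurations are related to nothing. Each $\mathrm{Step}_b$ is checked by a fixed nondeterministic automaton reading pairs of letters, with initial state $q_b$. We take their state sets to be disjoint. Add one more state $q_I$, which is final and has a loop on every pair $(\circ,\gamma)$.

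\paragraph{The game.}
The places are $\goal$ and the elements of $\Delta\times\{\mathsf{fresh},\mathsf{done}\}$, with $\start=(\circ,\mathsf{fresh})$. The states are pairs $(q,i)$ with $0\leq i\leq N$, and $(q_I,0)$ is initial. There are two kinds of rules.
\begin{itemize}
\item For $i<N$ and a transition from $q$ to $q'$ on $(\gamma,\gamma')$, there is a rule from $(q,i)$ with both targets $(q',i+1)$. Here $R_<$ is the identity on done places, $R_>$ is the identity on fresh places, and $R_=$ consists of the pair $((\gamma,\mathsf{fresh}),(\gamma',\mathsf{done}))$. For $q=q_I$, the rule is present only if $\gamma'$ is letter $i+1$ of the initial configuration.
\item For final $q$, there is a rule from $(q,N)$ with targets $(q_0,0)$ and $(q_1,0)$. Under every tag, it sends $(\bullet,\mathsf{done})$ to $\goal$ and each other $(\gamma,\mathsf{done})$ to $(\gamma,\mathsf{fresh})$. It allows nothing else.
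\end{itemize}
To avoid getting stuck with $N$ tokens, Eve must turn all of them from fresh to done in $N$ moves. So each move treats exactly one token, and the tags force the order from left to right. The first sweep therefore writes the initial configuration. Each later sweep performs $\mathrm{Step}_b$, with $b$ chosen by Adam, and every such step can be performed. Thus Eve wins with $N$ tokens iff the input is accepted. By Lemma~\ref{lem:reduction}, this holds iff $\varphi_+,\varphi_-$ are not $\ML[N-1]$-separable.

\paragraph{Size of the formulae.}
The game is exponentially large, but $\varphi_+$ and $\varphi_-$ have short equivalents. A rule consists of a \emph{shape} from a fixed finite set and an index $i$. Represent it by a proposition for the shape and $r$ bits for $i$. For each shape, a propositional formula of polynomial size describes the allowed indices, since the initial configuration is blank beyond the input. Every rule increments the index modulo $2^r$.

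Now drop the indices from the variables of the system. In~\eqref{eq:token}, replace $\rho$ by the conjunction of its shape, the formula for its allowed indices, and a formula $\mathsf{next}$. The formula $\mathsf{next}$ says that each point addressed by $\nx_1\nx_0$ or $\nx_1\nx_1$ is labelled $\fin$ or carries the incremented index. Written bit by bit, it has polynomial size. Let $\widehat X^s_{q,p}$ be the least solution of the new system. Induction on the approximants gives
\[
X^s_{(q,i),p}=\widehat X^s_{q,p}\wedge(\fin\vee\text{``the index is }i\text{''}).
\]
The new system has a fixed number of equations of polynomial size, so it unfolds to sentences of polynomial size. As $N-1$ has at most $r$ bits and 2\ExpTime{} is closed under complement, hardness follows. \qed

\section{Separability over Words is in \PSpace}\label{app:words}

We prove the upper bounds in Theorem~\ref{thm:words}. Closures, types and chains now refer to the space of words.

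\paragraph{A given number of tests.}
Change $\Succ(\bar\tau)$ so that its members must also meet every demand of $\bar\tau$. The proof of Lemma~\ref{lem:system} then applies to words, with one change: in $(\dagger)$ we replace the unique subtree by a single word, using any one suitable $\bar\sigma$. Hence $A_m$ and $A'_m$ are definable by safety tests. The space of words is compact, and modal formulae form a basis of its topology. So disjoint closed sets have a modal separator. It follows that Proposition~\ref{prop:char} holds over words.

The description of $K_{\bar\tau}$ by $\lab_{\bar\tau}$ also holds, where we keep at most one successor at each point of the unravelling. By Fact~\ref{fact:sat}, membership in $C_m$ is decidable in space $\poly(k,m)$ with an oracle for $C_{m-1}$. Recursion of depth $m$ removes the oracle. With two disjoint sets of new propositions, the same method tests whether $K_{\bar\tau}\cap K_{\bar\tau'}\neq\emptyset$. Running through all pairs of tuples decides condition~(iii) in space $\poly(k,n)$.

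\paragraph{Any number of tests.}
First check that no word satisfies $\varphi\wedge\varphi'$; otherwise there is no separator. By Fact~\ref{fact:type}, finite sequences $u$ of colors act on types by $u\cdot\tp(w)=\tp(uw)$. Form a graph on pairs of types, with an edge labelled $c$ from $(c\cdot\sigma,c\cdot\sigma')$ to $(\sigma,\sigma')$ for every color $c$. So $u$ labels a path from $\pi'$ to $\pi$ iff $u\cdot\pi=\pi'$.

A pair $\pi=(\sigma,\sigma')$ is \emph{initial} if $\varphi\in\sigma$ and $\varphi'\in\sigma'$. It is \emph{critical} if
\begin{itemize}
\item it is reachable from an initial pair, and
\item there are infinite words $w,w'$ of types $\sigma,\sigma'$, each labelling a path from $\pi$ that stays in the strongly connected component of $\pi$.
\end{itemize}

\begin{lemma}
Sentences that are mutually exclusive over words are $\ML[*]$-separable over words iff there is no critical pair.
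\end{lemma}
\begin{proof}
Let $\pi$ be critical. Let $u$ label a path from an initial pair to $\pi$, and let $V$ be the set of labels of cycles at $\pi$. Then $Z=uVw\subseteq\varphi$ and $Z'=uVw'\subseteq\varphi'$. Every prefix of $w$ or $w'$ extends to a member of $V$. Thus $Z\subseteq\overline{Z'}$ and $Z'\subseteq\overline Z$, and Lemma~\ref{lem:count} excludes a separator.

Conversely, suppose there is no separator. Pad finite words with $\#^\omega$ for a new letter $\#$. The padded models of $\varphi$ and of $\varphi'$ form $\omega$-regular languages. By~\cite{McN66} and a product construction, one deterministic automaton recognizes both, using two Muller conditions. The words whose run eventually stays in a given strongly connected component form a Boolean combination of open sets. Hence some component is the final one both for a model of $\varphi$ and for a model of $\varphi'$. Otherwise condition~(ii) of Proposition~\ref{prop:char} would hold for some $n$.

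Take a state of that component, a word $u$ leading to it, and the monoid $V$ of words that loop at it. There are infinite words $x,x'$ with
\[
uVx\subseteq\varphi,\qquad uVx'\subseteq\varphi',
\]
all of whose prefixes extend to members of $V$. If $\#$ occurred in $u$ or in a member of $V$, then $x=x'=\#^\omega$, contradicting mutual exclusion. So $\#$ does not occur in $x$ or $x'$ either.

The actions of $V$ on types form a finite monoid. Choose $e\in V$ acting as an idempotent in its minimal ideal. The actions of the words $eve$ with $v\in V$ then form a group with identity $e$. Consequently, for each $v\in V$ there is $v'\in V$ such that $evv'$ acts as $e$.

Put $\pi=(\tp(ex),\tp(ex'))$. Then $u\cdot\pi$ is initial and $e\cdot\pi=\pi$. Any prefix $y$ of $x$ or $x'$ extends to some $v\in V$, and $evv'\cdot\pi=\pi$. Thus $ey$ is a prefix of the label of a cycle at $\pi$. By K\"onig's lemma, $ex$ and $ex'$ label infinite paths from $\pi$ within its component. So $\pi$ is critical.
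\end{proof}

Vertices of the graph have polynomial size, and vertices and edges can be recognized in polynomial space. The same therefore holds for reachability and for membership in the component of $\pi$. By Fact~\ref{fact:type}, a suitable $w$ exists iff
\[
\textstyle\bigwedge\sigma\wedge\lab_\pi\wedge\nu x.\Diamond x
\]
has a word model in which every point spells a pair from that component. The same test with $\sigma'$ handles $w'$. By Fact~\ref{fact:sat}, we can thus search for a critical pair in polynomial space. \qed

\end{document}
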